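# CHANGE-POINT INFERENCE WITH REPRESENTATIONS FITTED TO THE POOLED SAMPLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Geometric change-point scans choose their scales, landmarks and standardizers from the observations that they then scan, but their drift theory assumes fixed features. We remove this assumption. For any two segment laws and any representation computed from the unordered sample, we bound both the location error and the deviation of the feature bridge from its triangular drift. The bounds hold in finite samples and need no condition on the dimension, entropy or convergence of the fit. A coupling with a uniform permutation gives the limit under local alternatives, which Anonymous (2026) left open for fitted features. A diagonal-free version of the drift and location bounds covers every weighted similarity graph. We then determine the minimax location error for a change of Wasserstein-$p$ size $\varepsilon$ on a closed $d$-manifold, with no density assumed. It has order $\min\{n,\varepsilon^{-2p}+\varepsilon^{-2d}/n^2\}$, and a pooled representation attains it without knowing $\varepsilon$. For $p=1$ and $d\ge3$, this locates changes of size $\varepsilon\gg n^{-3/(2d)}$. Trace-standardized scans of a fixed number of deterministic channels need size $n^{-1/d}$.

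## 1 INTRODUCTION

A sequence of wind directions, connectivity matrices or images is seldom scanned in raw form. The analyst first sets a bandwidth from the pairwise distances, selects landmarks, builds a graph or trains an encoder. If these steps ignore temporal order, a permutation test keeps its level (Hemerik and Goeman, 2018; Biggs et al., 2023; Cui et al., 2026). Power and localization need a separate argument (Song, 2026). Under a change, the fitted feature vectors are neither independent nor exchangeable.

Anonymous (2026) scans diffusion and distance features on a manifold. Theorem 3.2 of that paper gives a shifted Gaussian limit for local changes, the leading signal for fixed changes, and consistency of the estimated change fraction. It assumes a fixed feature map, a functional limit theorem and convergent standardizers. The fitted landmark features used in its experiments are analyzed only on the circle, for fixed changes, under a unique-medoid condition and spectral gaps. Its conclusion leaves local alternatives open and asks for rates for the fitted bridges.

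Sharper results exist for particular representations. Bounded location errors are known for fixed features and kernels (Aue et al., 2009; Nie and Nicolae, 2021), and Wang and Shao (2023) treat independent high-dimensional vectors. Dubey and Zheng (2026) obtain local power and location rates for distance profiles. Graph scans were developed by Chen and Zhang (2015) and Chu and Chen (2019). Bhattacharya (2019) studies graph two-sample tests under contiguous parametric alternatives. For the shortest Hamiltonian path, a recent preprint (SHP, 2026) proves a localization bound with exponential tails. Our tails are polynomial, but our bounds apply to every representation that ignores order.

We condition on the unordered sample, which freezes the representation. The segment labels then form a rejective sample in the sense of Hájek (1964), and they behave almost independently in every linear or quadratic form. Henze and Penrose (1999) obtain exact conditional independence by Poissonizing the sample size. Keeping the sample size fixed lets us avoid any stability assumption on the fit.

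Fitting also enlarges the class of changes that can be located. For laws separated only in Wasserstein distance, the two-sample testing exponent $3/(2d)$ goes back to Do Ba et al. (2011); see also Lee et al. (2026). We obtain matching upper and lower bounds for the location error, which to our knowledge are new.

Section 2 sets up the scans, Section 3 states the general bounds, and Section 4 treats Wasserstein changes. All proofs are in the appendices.

## 2 POOLED REPRESENTATIONS AND THEIR SCANS

### 2.1 Model and in-sample contrasts

Let $Z_1,\dots,Z_n$ be independent elements of a measurable space, with law $P$ for $i\le\tau$ and law $Q$ for $i>\tau$. Fix $\eta\in(0,1/2)$, let $n\ge2/\eta$, and assume that $\tau$ lies in $\mathcal K=\{k:\eta n\le k\le(1-\eta)n\}$. Put $r_k=k/n$, $\theta=\tau/n$ and
$$
b(r)=\min(r,\theta)-r\theta,\qquad \nu=\theta P+(1-\theta)Q,\qquad g=\frac{d(P-Q)}{d\nu},\qquad t=\frac12\int|g|\,d\nu .
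$$
Then $|g|\le1/\eta$, and $t$ is the total variation distance between $P$ and $Q$.

Let $\sigma$ be an independent uniform permutation. Set $Y_j=Z_{\sigma(j)}$, so that $\sigma(j)$ is the time of $Y_j$. Let $\mathcal Y$ be the sigma-field generated by $Y_1,\dots,Y_n$ and an independent random seed. We call an object *pooled* if it is $\mathcal Y$-measurable. Every permutation-invariant fit is pooled, as is the output of any algorithm run on shuffled data. Write $g_j=g(Y_j)$ and $\mathbf g=(g_j)_{j\le n}$.

A *pooled representation* is a pooled array $x_1,\dots,x_n$ in a separable Hilbert space $\mathcal H=\bigoplus_\ell\mathcal H_\ell$, centered so that $\sum_jx_j=0$. The summands $\mathcal H_\ell$ are its channels. Its covariance, variance and in-sample contrast are
$$
\widehat\Sigma=\frac1n\sum_jx_j\otimes x_j,\qquad \widehat v=\operatorname{tr}\widehat\Sigma,\qquad \widehat\delta=\frac1n\sum_jg_jx_j .
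$$
The contrast is the empirical version of $P\psi-Q\psi=\int g\psi\,d\nu$. It is used only in the analysis.

### 2.2 Standardization and calibration

With $|u|_*=\sup_\ell\|u_\ell\|$, the feature bridge and the *feature scan* are
$$
\mathbb B(r)=n^{-1/2}\sum_{\sigma(j)\le nr}x_j,\qquad T=\max_{k\in\mathcal K}\frac{|\mathbb B(r_k)|_*^2}{r_k(1-r_k)} .
$$
Let $\widehat\tau$ be the smallest maximizer. Weights, projections and standardizers are absorbed into the rows $x_j$. Scaling channel $\ell$ to have pooled variance $c_\ell$ gives the trace-standardized scan of Anonymous (2026), for which $\widehat v\le\sum_\ell c_\ell$.

The *matrix scan* uses a pooled symmetric $n\times n$ matrix $K$ with zero diagonal and zero row sums. Define
$$
U_k=\sum_{\sigma(i),\sigma(j)\le k}K_{ij},\qquad \widetilde\tau=\min\operatorname*{arg\,max}_{k\in\mathcal K}\frac{U_k}{\sqrt{k(k-1)(n-k)(n-k-1)}} .
$$
Any symmetric $A$ with zero diagonal gives such a matrix $A^\circ$ by U-centering (Székely and Rizzo, 2014):
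$$
A^\circ_{ij}=A_{ij}-a_i-a_j\quad(i\ne j),\qquad a_i=\frac{(A\mathbf 1)_i}{n-2}-\frac{\mathbf 1^\top A\mathbf 1}{2(n-1)(n-2)} .
$$
An adjacency matrix $A$ yields the weighted edge-count estimator of Chu and Chen (2019).

If $P=Q$, then $\sigma$ is uniform given $\mathcal Y$. Both scans therefore admit valid permutation tests without refitting.

## 3 THEORETICAL RESULTS

For nonnegative random variables, we write $V\preceq V'$ if
$$
\mathbb P(V>sV')\le C/s\qquad\text{for all }s>0,
$$
where $C$ depends only on $\eta$. In particular, $C$ does not depend on $n$, $P$, $Q$ or the fitting rule.

### 3.1 Feature drift after pooled fitting

The three parts of the main theorem correspond to those of the fixed-channel theorem.

**Theorem 3.1.** *The following hold for all $P,Q$ and every pooled representation.*

*(i) The bridge satisfies*
$$
\max_{k\le n}\|\mathbb B(r_k)-\sqrt n\,b(r_k)\widehat\delta\|^2\preceq\widehat v. \tag{1}
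$$
*Moreover, on an enlarged probability space there is a uniform permutation $\sigma^*$, independent of $\mathcal Y$ and the same for all representations, whose bridge $\mathbb B^*$ satisfies*
$$
\max_{k\le n}\|\mathbb B(r_k)-\mathbb B^*(r_k)-\sqrt n\,b(r_k)\widehat\delta\|^2\preceq\frac1n\sum_j(t+|g_j|)\|x_j\|^2. \tag{2}
$$

*(ii) The scan satisfies $\{\sqrt T-\sqrt{n\theta(1-\theta)}\,|\widehat\delta|_*\}^2\preceq\widehat v$. A uniformly permuted scan satisfies $T^*\preceq\widehat v$.*

*(iii) The location estimate satisfies $|\widehat\tau-\tau|\,|\widehat\delta|_*^2\preceq\widehat v$.*

For one channel, (iii) bounds the location error by the reciprocal of the fraction of variance explained by the change, however the channel was fitted. The two-point example in Section D.2 shows that this order cannot be improved in general.

The in-sample contrast is close to the population contrast for many fits. Suppose $x_j=\widehat L\{\Phi(Y_j)-\overline\Phi\}$, where $\Phi$ is deterministic, $\|\Phi\|\le1$, and $\widehat L$ is any pooled linear operator. Then
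$$
\|\widehat\delta-\widehat L(P\Phi-Q\Phi)\|^2\preceq\frac{\|\widehat L\|_{\rm op}^2}{n}\int g^2\,d\nu. \tag{3}
$$
For bounded features and pooled standardizers, this recovers parts (ii) and (iii) of the fixed-channel theorem, with error $O_{\mathbb P}(1)$ in place of $o_{\mathbb P}(n)$. It also covers Nyström heat features on any closed manifold, with arbitrary landmarks, ranks and cutoffs. If the fitted diffusion times are bounded below, these features are contractions of one fixed heat feature.

For bounded rows, the right side of (2) is $O_{\mathbb P}(t)$. A small change therefore adds a triangular drift to a permutation bridge and has no other first-order effect. In the next result the laws may depend on $n$, and $\theta$ converges; $b_\infty$ denotes the limit of $b$.

**Corollary 3.2.** *(i) Suppose $t\to0$, $\max_j\|x_j\|=O_{\mathbb P}(1)$ and $(\widehat\Sigma,\sqrt n\,\widehat\delta)\rightsquigarrow(\Gamma,h)$, with the trace norm on the first component. The limit may be random. Then, in $D([0,1];\mathcal H)$,*
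$$
\mathbb B\rightsquigarrow\mathbb B_\Gamma+b_\infty h,
$$
*where, given $(\Gamma,h)$, $\mathbb B_\Gamma$ is a Brownian bridge with covariance $\Gamma$.*

*(ii) Suppose $n\int g^2d\nu=O(1)$. If two pooled representations satisfy $n^{-1}\sum_j\|x_j-x_j'\|^2\to0$ in probability, then their bridges differ by $o_{\mathbb P}(1)$ uniformly in $r$.*

The condition in (ii) means that the Hellinger distance between the laws is $O(n^{-1/2})$. Under such alternatives, a fit that converges at any speed has the same local limit as its limiting feature map. The fit need not converge at all: for bounded rows of bounded dimension, the pair in (i) is then tight, so (i) applies along subsequences.

### 3.2 Variance allocation and the matrix scan

The trace $\widehat v$ is too large a measure of noise when variance is spread over many directions. Removing the diagonal replaces it by a Frobenius norm. Define
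$$
\gamma=\mathbf g^\top K\mathbf g,\qquad \mathcal N^2=\|K\mathbf g\|^2+\|K\|_F^2,\qquad \gamma_+=\max(\gamma,0).
$$

**Theorem 3.3.** *The following hold for all $P,Q$ and every pooled $K$ as in Section 2.2.*

*(i) The scan satisfies $\max_{k\in\mathcal K}\{U_k-b(r_k)^2\gamma\}^2\preceq\mathcal N^2$.*

*(ii) The location estimate satisfies $|\widetilde\tau-\tau|\,\gamma_+^2\preceq n\mathcal N^2$.*

No positivity, sparsity or degree condition is imposed. To interpret (ii), evaluate $n\mathcal N^2/\gamma^2$ on the Gram matrix of the rows before its diagonal is removed. The result is
$$
\frac{\langle\widehat\delta,\widehat\Sigma\widehat\delta\rangle}{\|\widehat\delta\|^4}+\frac{\operatorname{tr}\widehat\Sigma^2}{n\|\widehat\delta\|^4}.
$$
Variance orthogonal to the contrast enters only the second term, with a factor $1/n$.

**Corollary 3.4.** *Let $P\ne Q$ be fixed laws on a separable metric space, and let $\theta$ converge. Suppose a pooled graph has degrees between $1$ and a constant $D_0$, and total edge length $o_{\mathbb P}(n)$. Then its weighted edge-count estimator satisfies $\widetilde\tau-\tau=O_{\mathbb P}(1)$.*

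For laws with densities on $[0,1]^d$, this includes minimum spanning trees and nearest-neighbor graphs with a fixed number of neighbors.

## 4 CHANGES SEPARATED IN WASSERSTEIN DISTANCE

Let $\mathcal M$ be a closed connected Riemannian $d$-manifold, scaled to have diameter one. Fix $p\ge1$, and write $W_p$ for Wasserstein distance. In this section, constants may depend on $\mathcal M$, $p$ and $\eta$.

Dyadic cubes in a finite atlas give nested Borel partitions $\mathcal C_\ell$, $\ell\ge1$, with cell diameters at most $2^{-\ell}$ and $|\mathcal C_\ell|\le A_0 2^{\ell d}$ for some $A_0\ge1$. Let $N_I$ be the number of observations in cell $I$. Set $A^{(\ell)}_{ij}=1/N_I$ if $i\ne j$ and $Y_i,Y_j$ lie in the same $I\in\mathcal C_\ell$, and set it to zero otherwise. Division by the pooled count is the device of Chan et al. (2014). With $d_*=\max(d,3p)$, define
$$
K^{(J)}=\sum_{\ell=1}^Jc_{\ell J}\,(A^{(\ell)})^\circ,\qquad c_{\ell J}=\omega_{\ell J}\,4^{-\ell p}\Big(1+\frac{2^{\ell d_*}}n\Big),\qquad \omega_{\ell J}=\min(\ell,J+1-\ell)^2 .
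$$
Put $z_J=n4^{-Jp}/(32A_0)$ and $b_0=\eta^2(1-\eta)^2$. Say that depth $J$ *passes* if the scan of $K^{(J)}$ has $\max_{k\in\mathcal K}U_k\ge b_0z_J/2$. Let $\check\tau$ be the estimate $\widetilde\tau$ at the smallest passing depth with $2^J\le4n$, or at depth one if none passes.

**Theorem 4.1.** *For $0<\varepsilon\le1$, let*
$$
\rho_n(\varepsilon)=\min\Big\{n,\ \varepsilon^{-2p}+\frac{\varepsilon^{-2d}}{n^2}\Big\}.
$$

*(i) For all $\tau\in\mathcal K$, all laws with $W_p(P,Q)\ge\varepsilon$ and all $s\ge1$,*
$$
\mathbb P\{|\check\tau-\tau|>s\rho_n(\varepsilon)\}\le Cs^{-1/2}.
$$

*(ii) There are $c,\varepsilon_0,n_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $n\ge n_0$, every estimator $\bar\tau$ satisfies*
$$
\sup_{\tau\in\mathcal K,\ W_p(P,Q)\ge\varepsilon}\mathbb P\{|\bar\tau-\tau|\ge c\rho_n(\varepsilon)\}\ge\frac14 .
$$

For $d\le3p$, the rate has order $\min(n,\varepsilon^{-2p})$, as it does on a two-point space. For $d>3p$, the second term dominates once $\varepsilon<n^{-1/(d-p)}$. Neither the critical dimension nor adaptation to $\varepsilon$ costs a logarithm.

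In particular, for $p=1$ and $d\ge3$, the fraction $\check\tau/n$ is consistent whenever $\varepsilon\,n^{3/(2d)}\to\infty$. Trace-standardized fixed channels fall short of this by a power of $n$.

**Proposition 4.2.** *Fix $L$ and positive weights, and let $\theta\to\theta_\infty\in(\eta,1-\eta)$. Consider the trace-standardized feature scan of any $L$ deterministic Hilbert-valued maps on $\mathcal M$, which may depend on $n$. If $\varepsilon_n=o(n^{-1/d})$, there are laws with $W_1(P_n,Q_n)\ge\varepsilon_n$ for all large $n$ under which $\widehat\tau/n$ does not converge in probability to $\theta_\infty$.*

## 5 CONCLUSION

The drift and location guarantees of a geometric scan survive any fitting step that ignores temporal order. The fit enters the bounds only through the contrast and variance of the features it produces. Pooled cell counts use this freedom to attain the minimax location rate for Wasserstein changes.

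The results assume independent observations and one change inside the trimmed range. The coupling (2) is proved only for the feature scan. An analogue at the Frobenius scale would give exact local power for arbitrary graphs.

## REFERENCES

N. Anari, K. Liu, S. Oveis Gharan, and C. Vinzant. Log-concave polynomials II: High-dimensional walks and an FPRAS for counting bases of a matroid. In *STOC*, 2019. arXiv:1811.01816.

Anonymous. Geometry-aware distributional change-point inference. Submission to ICLR 2027, 2026.

A. Aue, R. Gabrys, L. Horváth, and P. Kokoszka. Estimation of a change-point in the mean function of functional data. *Journal of Multivariate Analysis*, 100, 2009.

B. B. Bhattacharya. A general asymptotic framework for distribution-free graph-based two-sample tests. *Journal of the Royal Statistical Society, Series B*, 81, 2019.

F. Biggs, A. Schrab, and A. Gretton. MMD-FUSE: Learning and combining kernels for two-sample testing without data splitting. In *NeurIPS*, 2023.

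P. Billingsley. *Convergence of Probability Measures*. Wiley, 1968.

S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.

H. Chen and N. Zhang. Graph-based change-point detection. *Annals of Statistics*, 43, 2015.

L. Chu and H. Chen. Asymptotic distribution-free change-point detection for multivariate and non-Euclidean data. *Annals of Statistics*, 47, 2019.

E. Chung and J. P. Romano. Exact and asymptotically robust permutation tests. *Annals of Statistics*, 41, 2013.

X. Cui et al. ART: Distribution-free and model-agnostic changepoint detection with finite-sample guarantees. 2026.

I. Diakonikolas and D. M. Kane. A new approach for testing properties of discrete distributions. In *FOCS*, 2016.

K. Do Ba, H. L. Nguyen, H. N. Nguyen, and R. Rubinfeld. Sublinear time algorithms for earth mover's distance. *Theory of Computing Systems*, 48, 2011.

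P. Dubey and M. Zheng. Change point inference for non-Euclidean data sequences using distance profiles. arXiv:2311.16025v2, 2026.

E. Greenshtein and Y. Ritov. Asymptotic efficiency of simple decisions for the compound decision problem. *IMS Lecture Notes–Monograph Series*, 57, 2009.

J. Hájek. Asymptotic theory of rejective sampling with varying probabilities from a finite population. *Annals of Mathematical Statistics*, 35, 1964.

Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 27, 2018.

N. Henze and M. D. Penrose. On the multivariate runs test. *Annals of Statistics*, 27, 1999.

W. Hoeffding. A combinatorial central limit theorem. *Annals of Mathematical Statistics*, 22, 1951.

B. Lee, I. Kim, and C. Park. Minimax Wasserstein testing under differential privacy. arXiv:2610.14432, 2026.

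L. Nie and D. L. Nicolae. Weighted-graph-based change point detection. arXiv:2103.02680, 2021.

[SHP] Change-point detection with the shortest Hamiltonian path: Exact inference and optimal localisation in any dimension. arXiv:2612.23958, 2026.

H. Song. Nonparametric change-point analysis: Representations, calibration, and localization. arXiv:2611.32158, 2026.

G. J. Székely and M. L. Rizzo. Partial distance correlation with methods for dissimilarities. *Annals of Statistics*, 42, 2014.

R. Wang and X. Shao. Dating the break in high-dimensional data. *Bernoulli*, 29, 2023.

J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25, 2019.

# APPENDIX

## A AUXILIARY LEMMAS AND NOTATION

The densities of $P$ and $Q$ with respect to $\nu$ are $f_P=1+(1-\theta)g$ and $f_Q=1-\theta g$. Put
$$
w_j=\theta f_P(Y_j)=\theta+\theta(1-\theta)g_j,\qquad \xi_j=\mathbf 1\{\sigma(j)\le\tau\},
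$$
so that $1-w_j=(1-\theta)f_Q(Y_j)$. The joint density of $(\sigma,Y)$ is proportional to $\prod_jw_j^{\xi_j}(1-w_j)^{1-\xi_j}$. This has two consequences.

- Given $\mathcal Y$, the vector $\xi$ is a *rejective sample* of size $\tau$: it has the law of independent Bernoulli$(w_j)$ variables conditioned to sum to $\tau$.
- Given $(\mathcal Y,\xi)$, each segment is in uniform random order.

Write $\mathbb E_{\mathcal Y}$ for expectation given $\mathcal Y$. If $\mathbb E_{\mathcal Y}V\le\Lambda V'$, where $\Lambda$ and $V'$ are pooled and $\mathbb E\Lambda\le C$, then Markov's inequality gives $V\preceq V'$. The relation $\preceq$ is preserved under sums of a fixed number of terms.

**Lemma A.1** (Standard maximal inequalities). *(i) Let $S_k$ be the partial sums of Hilbert vectors $y_1,\dots,y_N$ in uniform random order. For $m\le N$,*
$$
\mathbb E\max_{k\le m}\|S_k-(k/N)S_N\|^2\le C\frac mN\sum_j\|y_j\|^2 .
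$$
*(ii) If a Hilbert-valued martingale satisfies $\mathbb E\|M_h\|^2\le vh$, then for $a,m>0$,*
$$
\mathbb P(\|M_h\|\ge ah\text{ for some }h\ge m)\le4v/(a^2m).
$$

*Proof.* In (i) we may center the vectors. Then $S_k/(N-k)$ is a martingale, and $\mathbb E\|S_m\|^2=\frac{m(N-m)}{N(N-1)}\sum_j\|y_j\|^2$. Doob's inequality proves the case $m\le N/2$, and reversing the order handles $k>N/2$. For (ii), apply Doob's inequality on each block $[2^im,2^{i+1}m)$ and sum over $i\ge0$. □

Parts (ii) and (iii) of the next lemma are finite-sample forms of approximations due to Hájek (1964).

**Lemma A.2** (Rejective samples). *Let $\xi=\mathbf 1_S$ be a rejective sample of size $k$ with parameters $w\in[0,1]^n$. Put $\pi=\mathbb E\xi$, $\Delta=k-\sum_jw_j$ and $\kappa=\mathbb E\|\xi-w\|_1$.*

*(i) Every real function $f$ of subsets satisfies $\operatorname{Var}f(S)\le\mathbb E\sum_{i\in S}\{f(S)-f(S\setminus i)\}^2$.*

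*(ii) $\|\pi-w\|^2\le\min\{\kappa,\ 2(1+|\Delta|)^2/\kappa\}$.*

*(iii) $\sum_{i\ne j}\operatorname{Cov}(\xi_i,\xi_j)^2\le5$.*

*Proof. Part (i).* The case $k=0$ is trivial. For $k\ge1$ we use Theorem 1.1 of Anari et al. (2019). It concerns a law on $k$-sets and the chain that deletes a uniform element $i_0$ of $S$, then resamples $S$ given $S\setminus i_0$. If the generating polynomial is strongly log-concave, this chain has spectral gap at least $1/k$.

Our generating polynomial is a monomial times an elementary symmetric polynomial in positively scaled variables. It is homogeneous and real stable, hence strongly log-concave. Therefore
$$
\operatorname{Var}f(S)\le k\,\mathbb E\operatorname{Var}\{f(S)\mid S\setminus i_0\}\le k\,\mathbb E\{f(S)-f(S\setminus i_0)\}^2,
$$
which is (i). In particular, $\operatorname{Var}\langle a,\xi\rangle\le\sum_j\pi_ja_j^2\le\|a\|^2$.

*Part (ii).* The first bound holds because $\|\pi-w\|^2\le\|\pi-w\|_1$. For the second, put
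$$
X_0=\sum_j(1-\xi_j)w_j,\qquad X_1=\sum_j\xi_j(1-w_j).
$$
Then $X_1-X_0=\Delta$ and $\mathbb E(X_0+X_1)=\kappa$. Exchanging two labels gives
$$
(1-w_i)w_j\,\mathbb E\{\xi_i(1-\xi_j)\}=w_i(1-w_j)\,\mathbb E\{(1-\xi_i)\xi_j\}.
$$
Sum over $j$ and substitute $X_1=X_0+\Delta$ to obtain
$$
(\pi_i-w_i)\,\mathbb EX_0=(1-\pi_i)w_i\Delta-\operatorname{Cov}(\xi_i,X_0).
$$
The vector $((1-\pi_i)w_i)_i$ has squared norm at most $\mathbb EX_0$. By (i) and Cauchy–Schwarz, the vector of covariances has squared norm at most $\operatorname{Var}X_0$. Part (i) for the complementary sample gives $\operatorname{Var}X_0\le\mathbb EX_0$. Hence $\|\pi-w\|^2\,\mathbb EX_0\le(1+|\Delta|)^2$. By symmetry the same holds for $X_1$, and adding the two bounds proves (ii).

*Part (iii).* Put $v_i=\pi_i(1-\pi_i)$ and $V=\sum_iv_i$. Fix $i$ with $v_i>0$. Given $\xi_i=e$, the other coordinates form a rejective sample of size $k-e$; call its mean $\pi^e$. Then $\operatorname{Cov}(\xi_i,\xi_j)=v_i(\pi_j^1-\pi_j^0)$.

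This covariance is a nonnegative multiple of $q(k-2)q(k)-q(k-1)^2$, where $q$ is the mass function of a sum of independent Bernoulli variables. It is nonpositive because $q$ is log-concave. Thus $\|\pi^1-\pi^0\|_1=1$, and each $\pi^e$ is within $\ell^1$-distance one of $(\pi_j)_{j\ne i}$.

Multiplying all odds by a common factor changes neither conditional law. Both sizes $k-1$ and $k$ are feasible, so we can choose the factor to make the $n-1$ parameters sum to $k-1/2$. Apply (ii) to each conditional law, with $|\Delta|=1/2$ and
$$
\kappa\ge\sum_{j\ne i}\pi_j^e(1-\pi_j^e)\ge V-2 .
$$
This gives $\|\pi^1-\pi^0\|^2\le\min\{1,18/(V-2)_+\}\le20/V$. Finally, $\sum_iv_i^2\cdot20/V\le5$. □

The next lemma controls the conditional labels on average over the pool. Related comparisons of $\pi$ with $w$ appear in compound decision theory (Greenshtein and Ritov, 2009; Han and Niles-Weed, 2024).

**Lemma A.3** (Pooled linear and quadratic forms). *There is a pooled $\Lambda\ge1$, with expectation bounded by an absolute constant, such that all pooled Hilbert vectors $y_j$ and all pooled $K$ as in Section 2.2 satisfy*
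$$
\mathbb E_{\mathcal Y}\Big\|\sum_j(\xi_j-w_j)y_j\Big\|^2\le\Lambda\sum_j\|y_j\|^2, \tag{4}
$$
$$
\mathbb E_{\mathcal Y}\|K\xi\|^2+\mathbb E_{\mathcal Y}\{\xi^\top K\xi-b(\theta)^2\gamma\}^2\le\Lambda\mathcal N^2. \tag{5}
$$

*Proof. Step 1: the conditional bias.* Apply Lemma A.2 given $\mathcal Y$, and put $R=\|\pi-w\|$. Considering $\kappa\le2$ and $\kappa>2$ separately gives $R^2\le2+4\Delta^2/\kappa$, with $0/0=0$. By Jensen's inequality,
$$
\frac{\Delta^2}{\kappa}\le\mathbb E_{\mathcal Y}\frac{(X_1-X_0)^2}{X_0+X_1}\le2\,\mathbb E_{\mathcal Y}(\sqrt{X_1}-\sqrt{X_0})^2 .
$$
Unconditionally, $X_0=\sum_{i>\tau}\theta f_P(Z_i)$ and $X_1=\sum_{i\le\tau}(1-\theta)f_Q(Z_i)$. Each is a sum of independent $[0,1]$-valued variables. They have the same mean $\mu=n\theta(1-\theta)\int f_Pf_Q\,d\nu$. If $\mu=0$, both vanish. Otherwise,
$$
\mathbb E(\sqrt{X_e}-\sqrt\mu)^4\le\min\Big\{\mathbb E(X_e-\mu)^2,\ \frac{\mathbb E(X_e-\mu)^4}{\mu^2}\Big\}\le\min\{\mu,3+1/\mu\}\le4 .
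$$
Hence $\mathbb ER^4\le C$.

*Step 2: the forms.* Lemma A.2(i), applied to each coordinate, gives (4) with the factor $1+R^2$.

Since $K\mathbf 1=0$, we have $Kw=b(\theta)K\mathbf g$ and $w^\top Kw=b(\theta)^2\gamma$. Applying the linear bound to the columns of $K$ gives $\mathbb E_{\mathcal Y}\|K\xi\|^2\le2(1+R^2)\mathcal N^2$.

Deleting $i$ from $S$ changes $\xi^\top K\xi$ by $2(K\xi)_i$. Its conditional variance is therefore at most $4\mathbb E_{\mathcal Y}\|K\xi\|^2$. Its conditional mean differs from $w^\top Kw$ by
$$
2(\pi-w)^\top Kw+(\pi-w)^\top K(\pi-w)+\sum_{i\ne j}K_{ij}\operatorname{Cov}_{\mathcal Y}(\xi_i,\xi_j).
$$
By Lemma A.2(iii), this has absolute value at most $(2R+R^2+\sqrt5)\mathcal N$. Take $\Lambda=C(1+R^4)$. □

**Lemma A.4** (Centering). *Let $A$ be symmetric, with nonnegative entries, zero diagonal and row sums at most one. Put $\zeta=n^{-1/2}|\sum_jg_j|$. Then $\mathbb E\zeta^2\le C$, $\|A^\circ\|_F\le\|A\|_F+C$, and*
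$$
\|A^\circ\mathbf g\|\le\|A\mathbf g\|+\zeta+C,\qquad |\mathbf g^\top(A^\circ-A)\mathbf g|\le2\zeta\|A\mathbf g\|+\zeta^2+C .
$$

*Proof.* The sum $\sum_ig(Z_i)$ has mean zero and bounded independent terms, which gives the first claim. The second follows from $|a_i|\le C/n$. With $H=I-\mathbf 1\mathbf 1^\top/n$, we have
$$
A^\circ=HA^\circ H=HAH+2H\operatorname{diag}(a)H .
$$
The last two claims follow from $\|A\|_{\rm op}\le1$, $\|\mathbf g-H\mathbf g\|=\zeta$ and $\|\mathbf g\|^2\le Cn$. □

## B PROOFS FOR THE FEATURE SCAN

### B.1 Proof of Theorem 3.1

Write $u_k=\sqrt n\,\mathbb B(r_k)$.

*Step 1: drift and signal.* Since $\sum_jw_jx_j=nb(\theta)\widehat\delta$, inequality (4) gives
$$
\mathbb E_{\mathcal Y}\|u_\tau-nb(\theta)\widehat\delta\|^2\le\Lambda n\widehat v. \tag{6}
$$
Given $(\mathcal Y,\xi)$, the mean of $u_k$ is $b(r_k)u_\tau/b(\theta)$. Lemma A.1(i), applied within each segment, bounds the expected maximal squared deviation from this mean by $Cn\widehat v$. This proves (1).

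The function $b(r)/\sqrt{r(1-r)}$ attains its maximum $\sqrt{\theta(1-\theta)}$ at $r=\theta$. Since $|\cdot|_*\le\|\cdot\|$, the first claim in (ii) follows from (1) and the triangle inequality. The second follows from Lemma A.1(i).

*Step 2: localization.* Condition on $\mathcal Y$, and assume $a=|\widehat\delta|_*>0$. Put $M_k=u_k/k$. Given $\xi$, reveal the observations at times $\tau,\tau-1,\dots$ in turn. Then
$$
M_{k-1}-M_k=\frac{M_k-x_{\sigma^{-1}(k)}}{k-1},
$$
and $\sigma^{-1}(k)$ is uniform among the $k$ remaining indices. So $M_{\tau-h}-M_\tau$ is a martingale in $h$. Its second moment is at most $Ch\widehat v/n^2$ while $\tau-h\in\mathcal K$.

The square root of the criterion at $k$ is $\sqrt n\,\phi_k|M_k|_*$, where $\phi_k=\sqrt{k/(n-k)}$. For $k=\tau-h$,
$$
\log(\phi_\tau/\phi_k)=\int_{r_k}^\theta\frac{dr}{2r(1-r)}\ge\frac hn .
$$
Thus $\widehat\tau=\tau-h$ implies $\|M_{\tau-h}-M_\tau\|\ge|M_\tau|_*h/n$. By (6), $|M_\tau|_*\ge\eta a/2$ except with conditional probability $C\Lambda\widehat v/(na^2)$. Lemma A.1(ii) now gives
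$$
\mathbb P(\widehat\tau\le\tau-m\mid\mathcal Y)\le C\Lambda\widehat v/(ma^2)
$$
for $0<m\le n$. For $m>n$ the event is empty. Time reversal gives the same bound for $\widehat\tau\ge\tau+m$. Taking $m=s\widehat v/a^2$ and then expectations proves (iii).

*Step 3: construction of the coupling.* We use the common part of $P$ and $Q$. Chung and Romano (2013) use a related coupling with the mixture law.

Given $(\mathcal Y,\sigma)$, mark the indices independently. Index $j$ is marked with probability
$$
\alpha_j=g_j^+/f_P(Y_j)\ \text{ if }\xi_j=1,\qquad \beta_j=g_j^-/f_Q(Y_j)\ \text{ if }\xi_j=0,
$$
with $0/0=0$. Both numbers are at most $\min(1,|g_j|)$. Let $D$ be the marked set and $\mathcal T=\sigma(D)$ its times. Unconditionally, each time belongs to $\mathcal T$ independently with probability $t$.

An unmarked observation has subdensity $\min(f_P,f_Q)$ in either segment. The joint density of $(\sigma,Y,D)$ therefore does not depend on $\sigma|_{D^c}$. Given $(\mathcal Y,D,\sigma|_D)$, the map $\sigma|_{D^c}$ is thus a uniform bijection onto $\mathcal T^c$.

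Given $D$, draw $\sigma^*|_D$ as an independent uniform injection into $\{1,\dots,n\}$, with image $\mathcal T^*$. Move the unmarked observations at times $\mathcal T^*\setminus\mathcal T$ to the times $\mathcal T\setminus\mathcal T^*$, preserving their order. Leave the other unmarked observations in place. Then $\sigma^*|_{D^c}$ is conditionally a uniform bijection onto the complement of $\mathcal T^*$. Hence $\sigma^*$ is uniform and independent of $\mathcal Y$.

*Step 4: the marked observations produce the drift.* Write $u_k^*=\sqrt n\,\mathbb B^*(r_k)$. Given $(\mathcal Y,\xi,D)$, the contribution of $D$ to $u_k-u_k^*$ has mean $b(r_k)\Xi$, where
$$
\Xi=\sum_{j\in D}\Big(\frac{\xi_j}\theta-\frac{1-\xi_j}{1-\theta}\Big)x_j .
$$
Apply Lemma A.1(i) to the vectors $x_j\mathbf 1\{j\in D\}$, within each segment for $\sigma$ and over all times for $\sigma^*$. The expected maximal squared deviation from $b(r_k)\Xi$ is at most $C\sum_{j\in D}\|x_j\|^2$. Given $\mathcal Y$, this bound has expectation at most $C\sum_j|g_j|\|x_j\|^2$.

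Since $w_j\alpha_j=\theta g_j^+$ and $(1-w_j)\beta_j=(1-\theta)g_j^-$,
$$
\mathbb E(\Xi\mid\mathcal Y,\xi)=n\widehat\delta+\sum_j(\xi_j-w_j)\Big(\frac{\alpha_j}\theta+\frac{\beta_j}{1-\theta}\Big)x_j .
$$
Independence of the marks and (4) give $\mathbb E_{\mathcal Y}\|\Xi-n\widehat\delta\|^2\le C\Lambda\sum_j|g_j|\|x_j\|^2$.

*Step 5: the displaced observations are negligible.* We may assume that $D^c$ is nonempty. Given $(\mathcal Y,D,\sigma|_D,\sigma^*|_D)$, the displaced rows form an ordered sample without replacement from $D^c$. Its size is $m\le\min(|D|,|D^c|)$. Let $S_a$ denote its partial sums, and let $\bar x$ be the mean row in $D^c$.

The contribution of these rows to $u_k-u_k^*$ is $S_{a_k}-S_{a_k'}$, where $a_k,a_k'\le m$ and
$$
a_k-a_k'=|\mathcal T^*\cap[1,k]|-|\mathcal T\cap[1,k]| .
$$
By Lemma A.1(i), $\max_{a\le m}\|S_a-a\bar x\|^2$ has conditional mean at most $Cmn\widehat v/|D^c|\le C|D|\widehat v$. Also $\|\bar x\|^2\le n\widehat v/|D^c|$.

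Given $|D|$ alone, each of $\mathcal T$ and $\mathcal T^*$ is a uniform subset of that size. Lemma A.1(i) for their centered indicators gives
$$
\mathbb E\big\{\max_k(a_k-a_k')^2\,\big|\,|D|\big\}\le C|D||D^c|/n .
$$
Consequently, $\max_k\|S_{a_k}-S_{a_k'}\|^2/\widehat v$ has expectation at most $C\,\mathbb E|D|=Cnt$. Combining this with Step 4 and dividing by $n$ proves (2). □

### B.2 Proofs of (3) and Corollary 3.2

For (3), write $\widehat\delta=\widehat L\{n^{-1}\sum_ig(Z_i)\Phi(Z_i)-\bar g\,\overline\Phi\}$. The first average has mean $P\Phi-Q\Phi$, and $\bar g$ has mean zero. Each has variance at most $n^{-1}\int g^2d\nu$, so Markov's inequality gives (3).

For Corollary 3.2(i), note that $n^{-1}\sum_j|g_j|$ has mean $2t$. The right side of (2) is therefore $o_{\mathbb P}(1)$, and it suffices to treat $\mathbb B^*$ given $\mathcal Y$.

Consider first deterministic, centered, uniformly bounded arrays whose covariances converge to $\Gamma$ in trace norm. Each finite-dimensional projection of their permutation bridge converges to that of $\mathbb B_\Gamma$. This is the invariance principle for sampling without replacement (Hoeffding, 1951; Billingsley, 1968, Theorem 24.1). By Lemma A.1(i), the remaining coordinates have expected maximal squared norm at most $C$ times their share of the trace. Hence the whole bridge converges.

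A subsequence argument now shows that the bounded-Lipschitz distance between the laws of $\mathbb B^*$ and $\mathbb B_{\widehat\Sigma}$ tends to zero uniformly over bounded arrays with $\widehat\Sigma$ in a compact set. Since $\widehat\delta$ is pooled, tightness and convergence of $(\widehat\Sigma,\sqrt n\,\widehat\delta)$ prove (i).

For (ii), apply (1) to the rows $x_j-x_j'$, whose variance $\widehat v$ is $o_{\mathbb P}(1)$. Their contrast satisfies $n\|\widehat\delta\|^2\le\widehat v\sum_jg_j^2$, and $\mathbb E\sum_jg_j^2=n\int g^2d\nu=O(1)$. □

## C PROOFS FOR THE MATRIX SCAN

*Proof of Theorem 3.3.* Zero row sums give $U_k=\sum_{\sigma(i),\sigma(j)>k}K_{ij}$. By time reversal, it suffices to consider $k\le\tau$.

*Step 1: a martingale.* Let $e_k$ be the indicator vector of $\{j:\sigma(j)\le k\}$, and put $M_k=U_k/\{k(k-1)\}$. Reveal the observations backward from $\tau$, as in Section B.1. We have $U_{k-1}=U_k-2(Ke_k)_i$, where $i=\sigma^{-1}(k)$ is uniform among the $k$ remaining indices. The conditional mean of $(Ke_k)_i$ is $U_k/k$. Hence
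$$
M_{k-1}-M_k=-\frac{2\{(Ke_k)_i-U_k/k\}}{(k-1)(k-2)}
$$
is a martingale difference. For $k-1\in\mathcal K$, its conditional variance is at most $C\|Ke_k\|^2/n^5$.

Lemma A.1(i) for the columns of $K$ gives $\mathbb E(\|Ke_k\|^2\mid\mathcal Y,\xi)\le C(\|K\xi\|^2+\|K\|_F^2)$. Together with (5), this yields
$$
\mathbb E_{\mathcal Y}(M_{\tau-h}-M_\tau)^2\le C\Lambda h\mathcal N^2/n^5. \tag{7}
$$

*Step 2: drift.* With $q_k=k(k-1)/\{\tau(\tau-1)\}$,
$$
U_k-q_kb(\theta)^2\gamma=k(k-1)(M_k-M_\tau)+q_k\{U_\tau-b(\theta)^2\gamma\}.
$$
By (5), (7) and Doob's inequality, the maximal square of the right side has conditional mean at most $C\Lambda\mathcal N^2$. Moreover, $|q_kb(\theta)^2-b(r_k)^2|\le C/n$ and $|\gamma|\le C\sqrt n\,\mathcal N$. This proves (i).

*Step 3: localization.* Assume $\gamma>0$. The criterion is $\phi_kM_k$, where
$$
\phi_k^2=\frac{k(k-1)}{(n-k)(n-k-1)},\qquad \frac{\phi_\tau}{\phi_{\tau-h}}\ge\frac{\tau}{\tau-h}\ge1+\frac hn .
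$$
By (5), $M_\tau\ge c\gamma/n^2$ except with conditional probability $C\Lambda\mathcal N^2/\gamma^2$. When this bound holds, $\widetilde\tau=\tau-h$ implies $M_{\tau-h}-M_\tau\ge c\gamma h/n^3$. Lemma A.1(ii) and (7) give
$$
\mathbb P(\widetilde\tau\le\tau-m\mid\mathcal Y)\le C\Lambda n\mathcal N^2/(m\gamma^2)
$$
for $0<m\le n$, and the event is empty for $m>n$. Take $m=sn\mathcal N^2/\gamma^2$ and then expectations. □

*Proof of Corollary 3.4.* For the adjacency matrix $A$,
$$
\mathbf g^\top A\mathbf g=\sum_j\deg(j)g_j^2-\sum_{\text{edges}}(g_i-g_j)^2 .
$$
For any bounded Lipschitz $f$, the length assumption bounds the edge sum by $3D_0\sum_j\{g_j-f(Y_j)\}^2+o_{\mathbb P}(n)$. As $\theta$ converges, $g$ converges uniformly to a function that is nonzero in $L^2(P+Q)$. Bounded Lipschitz functions are dense in this space, so the edge sum is $o_{\mathbb P}(n)$.

Lemma A.4, applied to $A/D_0$, now gives $\mathcal N^2=O_{\mathbb P}(n)$. It also gives $\gamma\ge cn$ with probability tending to one, for some $c=c(P,Q)>0$. Apply Theorem 3.3(ii). □

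## D PROOFS FOR WASSERSTEIN CHANGES

### D.1 Proof of Theorem 4.1(i)

For a cell $I$, put $\delta_I=P(I)-Q(I)$, $\nu_I=\nu(I)$ and $e_I=\mathbb E(2+N_I)^{-1}$. We discard cells with $\nu_I=0$. Define
$$
s_\ell=n^2\sum_{I\in\mathcal C_\ell}e_I\delta_I^2,\qquad k_\ell=\min(|\mathcal C_\ell|,n),\qquad \mathcal S_J=\sum_{\ell\le J}c_{\ell J}s_\ell .
$$

*Step 1: the mean at one level.* Let $G=\mathbf g^\top A^{(\ell)}\mathbf g$, and fix a cell $I$. Put $\mu_i=\mathbb E[g(Z_i)\mathbf 1\{Z_i\in I\}]$. Then $|\mu_i|\le C\nu_I$ and $\sum_i\mu_i=n\delta_I$.

The cell contributes $\sum_{i\ne j}\mu_i\mu_je_{ij}$ to $\mathbb EG$. Here $e_{ij}=\mathbb E(2+N_I^{-ij})^{-1}$, and $N_I^{-ij}$ is the count without $Z_i$ and $Z_j$. We have
$$
\mathbb E(2+N_I)^{-2}\le\int_0^1y\,\mathbb E(1-y)^{N_I}dy\le\int_0^1ye^{-n\nu_Iy}dy\le(n\nu_I)^{-2}.
$$
It follows that $e_I\le(n\nu_I)^{-1}$. Since $2+N_I^{-ij}\ge(2+N_I)/2$, independence also gives
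$$
0\le e_{ij}-e_I\le C\nu_I\,\mathbb E(2+N_I^{-ij})^{-2}\le C\nu_I(n\nu_I)^{-2}.
$$
The contribution of the cell is therefore $n^2e_I\delta_I^2+O(\nu_I)$. Summing over cells gives $|\mathbb EG-s_\ell|\le C$.

*Step 2: fluctuations at one level.* Put $H_I=\sum_{Z_i\in I}g(Z_i)$. An occupied cell contributes $\{H_I^2-\sum_{Z_i\in I}g(Z_i)^2\}/N_I$ to $G$. Since $|H_I|\le CN_I$, deleting one observation in $I$ changes $G$ by at most $C(|H_I|+1)/N_I$. The corresponding entry of $A^{(\ell)}\mathbf g$ obeys the same bound. The Efron–Stein inequality gives
$$
\operatorname{Var}G+\mathbb E\|A^{(\ell)}\mathbf g\|^2\le C\,\mathbb E\sum_{I:N_I>0}\frac{H_I^2+1}{N_I}\le C(\mathbb EG+Ck_\ell)\le C(s_\ell+k_\ell).
$$
Also $\|A^{(\ell)}\|_F^2\le k_\ell$.

Let $\gamma_J$ and $\mathcal N_J$ be the signal and noise of $K^{(J)}$. As functions of the matrix, the signal is linear and the noise is a norm. Lemma A.4 and Step 1 therefore give
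$$
\mathbb E|\gamma_J-\mathcal S_J|+(\mathbb E\mathcal N_J^2)^{1/2}\le C\sum_\ell c_{\ell J}\sqrt{s_\ell+k_\ell}\le C\Big(\mathcal S_J\sum_\ell c_{\ell J}\Big)^{1/2}+C\sum_\ell c_{\ell J}\sqrt{k_\ell}.
$$

*Step 3: summing the levels.* Put $u=2^{-Jp}$, $M=2^{Jd_*}$ and $\lambda_J=(nu^2)^{-1}+M^2/n^3$. For fixed $a>0$, we have $\sum_\ell\omega_{\ell J}2^{-a\ell}\le C$ and $\sum_\ell\omega_{\ell J}2^{a\ell}\le C2^{aJ}$. Since $d_*\ge3p$,
$$
\sum_\ell c_{\ell J}\le C(1+u^2M/n)\le C(1+u^2M^2/n^2)=C\lambda_Jnu^2 .
$$
Next, $(1+2^{\ell d_*}/n)\sqrt{k_\ell}\le C2^{\ell d_*/2}+2^{\ell d_*}/\sqrt n$, and $2^{\ell(d_*/2-2p)}\le(Mu^3)^{1/2}2^{-\ell p/2}$ for $\ell\le J$. Hence
$$
\sum_\ell c_{\ell J}\sqrt{k_\ell}\le C\Big\{(Mu^3)^{1/2}+\frac{u^2M}{\sqrt n}\Big\}\le C\Big(u\sqrt n+\frac{u^2M}{\sqrt n}\Big)\le C\sqrt{\lambda_J}\,nu^2 .
$$
The middle step is the arithmetic–geometric mean inequality. For all laws and all $J$, we conclude that
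$$
\mathbb E|\gamma_J-\mathcal S_J|+(\mathbb E\mathcal N_J^2)^{1/2}\le C\sqrt{\lambda_J}\,(\mathcal S_J+z_J). \tag{8}
$$

*Step 4: separation gives signal.* We may assume $\rho_n(\varepsilon)<n$, which implies $\varepsilon^{-2p}<n$. Let $J_*$ be the smallest $J\ge1$ with $2^{1-J}\le\varepsilon$. Then $2^{J_*}<4/\varepsilon\le4n$ and $n\lambda_{J_*}\le C\rho_n(\varepsilon)$. When $d<3p$, the last bound uses $\varepsilon^{-6p}/n^2\le\varepsilon^{-2p}$.

Put $t_\ell=\sum_{I\in\mathcal C_\ell}|\delta_I|$. For our nested partitions of a space of diameter one, Proposition 1 of Weed and Bach (2019) states that
$$
W_p^p(P,Q)\le2^{-Jp}+\sum_{\ell=1}^J2^{-(\ell-1)p}t_\ell .
$$
At $J=J_*$, this gives $\sum_{\ell\le J_*}2^{-\ell p}t_\ell\ge2^{-J_*p}/2$. By Jensen's inequality, $e_I\ge(2+n\nu_I)^{-1}$. Cauchy–Schwarz then gives
$$
s_\ell\ge\frac{n^2t_\ell^2}{2|\mathcal C_\ell|+n}\ge\frac{nt_\ell^2}{2A_0(1+2^{\ell d_*}/n)} .
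$$
Since $\sum_\ell\omega_{\ell J}^{-1}<4$, a second use of Cauchy–Schwarz yields $\mathcal S_{J_*}\ge z_{J_*}$.

*Step 5: selecting the depth.* Fix $y>0$. Apply Theorem 3.3 and Markov's inequality with (8), each with tail parameter $s=y/\sqrt{\lambda_J}$. Outside an event of probability $C\sqrt{\lambda_J}/y$, the scan at depth $J$ satisfies
$$
\max_{k\in\mathcal K}|U_k-b(r_k)^2\mathcal S_J|+|\gamma_J-\mathcal S_J|\le Cy(\mathcal S_J+z_J),
$$
$$
|\widetilde\tau-\tau|\,(\gamma_J)_+^2\le Cy^2n(\mathcal S_J+z_J)^2 .
$$
Because $\lambda_{J+1}\ge4\lambda_J$, these bounds hold for all $J\le J_*$ outside an event of probability $C\sqrt{\lambda_{J_*}}/y$.

Suppose they hold and $y\le y_0$, a sufficiently small constant. Depth $J_*$ passes, since $b(\theta)^2\ge b_0$ and $\mathcal S_{J_*}\ge z_{J_*}$. Any passing depth $J\le J_*$ satisfies
$$
b_0z_J/2\le\mathcal S_J+Cy(\mathcal S_J+z_J).
$$
This forces $z_J\le8\mathcal S_J/b_0$, and then $\gamma_J\ge\mathcal S_J/2$. The selected depth therefore gives $|\check\tau-\tau|\le C_1y^2n$. We have shown that
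$$
\mathbb P(|\check\tau-\tau|>C_1y^2n)\le C\sqrt{\lambda_{J_*}}/y\qquad(y\le y_0).
$$
The left side decreases in $y$ and vanishes once $C_1y^2\ge1$. The bound thus extends to all $y>0$ with a larger $C$. Choosing $C_1y^2n=s\rho_n(\varepsilon)$ proves (i). □

### D.2 Proof of Theorem 4.1(ii)

Let $m=\lfloor c_0\rho_n(\varepsilon)\rfloor$, where $c_0$ is a small constant, and let $\tau_0=\lceil\eta n\rceil$. For suitable $\varepsilon_0$ and $n_0$, we have $m\ge1$ and $\tau_0+m\in\mathcal K$.

Suppose an estimator always has $\mathbb P(|\bar\tau-\tau|\ge m/2)<1/4$. Take $n$ draws from $P$, $n$ draws from $Q$, and $m$ further draws that all come from one of the two laws. Arrange a sequence with the $m$ draws at times $\tau_0+1,\dots,\tau_0+m$. The estimator then identifies their law with summed error probabilities below $1/2$, whenever $W_p(P,Q)\ge\varepsilon$. We show that this is impossible. At least one of the following two cases holds.

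*Case 1: $m\le2c_0\varepsilon^{-2p}$.* Take two points at distance one. Let $P$ give them masses $(1\pm\varepsilon^p)/2$, and let $Q$ exchange these masses. Then $W_p(P,Q)=\varepsilon$. The Kullback–Leibler divergence between the two hypotheses is at most $4m\varepsilon^{2p}\le8c_0$. For small $c_0$, Pinsker's inequality gives a contradiction.

*Case 2: $m\le2c_0\varepsilon^{-2d}/n^2$.* We adapt the heavy–light construction of closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016) to three samples. Choose $M\ge c_1\varepsilon^{-d}$ sites at mutual distance at least $10\varepsilon$. Then $mn^2/M^2\le2c_0/c_1^2$. In particular, $h=n/M\le1/2$ for small $c_0$.

Independently at each site, draw the masses of two measures $(\alpha,\beta)$. They equal $(1/n,1/n)$ with probability $h$. Otherwise they equal $(1/M,0)$ or $(0,1/M)$, with equal probability.

For large $n$, Chebyshev's inequality shows that the following event has probability at least $0.95$: both total masses are at most $2$, and each measure puts mass at least $1/5$ where the other vanishes. On this event, the normalized laws $P$ and $Q$ have total variation distance at least $1/10$. Hence $W_p\ge W_1\ge\varepsilon$.

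Given $(\alpha,\beta)$, observe three independent Poisson processes. The first has intensity $Ln\alpha$ and the third has intensity $Ln\beta$. The second has intensity $Lm\alpha$ under hypothesis 0 and $Lm\beta$ under hypothesis 1. For a large absolute constant $L$, on the event above they supply the required draws with probability at least $0.95$. The estimator thus gives a test whose summed errors, averaged over $(\alpha,\beta)$, are at most $0.7$.

After this averaging, the sites are independent. Let $F_0$ and $F_1$ be the laws of the three counts at one site. They agree unless exactly one of the two outer counts is positive. Write $q_\lambda$ for the Poisson mass function and $z=Lm/n\le L$. For $i\ge1$,
$$
(F_0-F_1)(i,j,0)=\frac{1-h}2\,q_{hL}(i)\{q_{hz}(j)-\mathbf 1_{j=0}\},\qquad F_0(i,j,0)\ge he^{-L}q_L(i)q_z(j).
$$
The same formulas hold at $(0,j,i)$, with the sign of the difference reversed. For $\lambda\le L$,
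$$
\sum_{i\ge1}\frac{q_{h\lambda}(i)^2}{q_\lambda(i)}=e^{\lambda-2h\lambda}(e^{h^2\lambda}-1)\le C_Lh^2\lambda,\qquad \frac{\{q_{hz}(0)-1\}^2}{q_z(0)}\le C_Lh^2z .
$$
Therefore $\chi^2(F_1\Vert F_0)\le C_Lh^3m/n$. Summing over sites, the Kullback–Leibler divergence is at most
$$
C_LMh^3m/n=C_Lmn^2/M^2\le2C_Lc_0/c_1^2 .
$$
For small $c_0$, Pinsker's inequality forces summed errors of at least $0.8$, a contradiction. Since $m/2\ge c_0\rho_n(\varepsilon)/4$, this proves (ii). □

### D.3 Proof of Proposition 4.2

Choose $2n$ points $y_i^\pm$ at mutual distance at least $c_1n^{-1/d}$. Put $\kappa_n=\varepsilon_nn^{1/d}/c_1$, which tends to zero.

Discard the channels that are constant on these points, since they will contribute zero. Translate and rescale each remaining map $\psi_\ell$ so that its values on the points have diameter one and norm at most one. This does not change the standardized scan. For each channel, select a pair of points attaining the diameter, and let $F$ be the average of the uniform laws on these pairs. Every remaining channel has variance at least $1/(4L)$ under $F$. If no channel remains, let $F$ be a point mass at $y_1^+$.

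Let $F_\pm$ be uniform on $\{y_i^\pm:i\le n\}$. If the labels $\pm$ are exchanged independently at random for each $i$, then $\sum_\ell\|F_+\psi_\ell-F_-\psi_\ell\|^2$ has mean at most $L/n$. Fix a labeling that attains this bound, and set
$$
P_n=(1-\kappa_n)F+\kappa_nF_+,\qquad Q_n=(1-\kappa_n)F+\kappa_nF_- .
$$
Then $t=\kappa_n$ and $W_1(P_n,Q_n)\ge\varepsilon_n$. The standardizers are $O_{\mathbb P}(1)$, and $\int g^2d\nu\le2\kappa_n/\eta$. Hence (3) gives $\sqrt n\,\widehat\delta\to0$ in probability.

Embed the span of each channel's values isometrically in $\ell^2$, with the images of the atoms of $F$ in the first $2L$ coordinates. Pass to a subsequence on which the set of remaining channels is fixed and these images converge. If no channel remains, then $\widehat\tau=\lceil\eta n\rceil$, and the claim holds. Otherwise $\widehat\Sigma$ converges in probability, in trace norm, to a deterministic $\Gamma\ne0$. Corollary 3.2(i) then gives $\mathbb B\rightsquigarrow\mathbb B_\Gamma$.

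If $\widehat\tau/n$ were consistent, $|\mathbb B_\Gamma(r)|_*^2/\{r(1-r)\}$ would almost surely attain its maximum over $[\eta,1-\eta]$ at $\theta_\infty$. Fix another $r$ in this interval. Given $\mathbb B_\Gamma(\theta_\infty)$, the value $\mathbb B_\Gamma(r)$ is Gaussian with nonzero covariance. The criterion at $r$ therefore exceeds that at $\theta_\infty$ with positive probability, a contradiction. □
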